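# A Feasible Level-Set Method for Smooth Convex Programs Using Only Log-Sum-Exp Values and Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible level-set method of Lin, Nadarajah and Soheili solves a smooth convex program through gradients of a log-sum-exp aggregate of the objective and the constraints. It needs $O(\epsilon^{-1})$ such gradients to find a feasible and $\epsilon$-relative optimal point, and $O(\epsilon^{-1/2})$ if all the functions are strongly convex. Under the same hypotheses (a strictly feasible starting point, a bounded domain and bounded gradients), we reduce these counts to $\tilde O(\epsilon^{-2/3})$ and $\tilde O(\epsilon^{-1/3})$. Our method uses only the value and the gradient of the aggregate. It never sees an individual constraint, and the number of constraints enters its complexity only through logarithms. Given a lower bound on the initial slack, the same exponents are attained with every evaluation made at a feasible point, at the price of a factor independent of $\epsilon$. Both exponents are optimal for deterministic methods when the dimension and the number of constraints may grow polynomially in $1/\epsilon$. The bounds count evaluations, not arithmetic operations.

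**Key words.** constrained convex optimization, level-set method, exponential smoothing, quasi-Newton method, oracle complexity

## 1. Introduction

Convex programs with very many constraints are often handled by merging the constraints into a single function. We study this approach for the problem

$$
f^*:=\min_{x\in\mathcal X}\{f(x):\ g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}
$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex and the functions are smooth and convex. A strictly feasible, suboptimal point $e$ is given. A point $x$ is *$\epsilon$-relative optimal* if $f(x)-f^*\le\epsilon(f(e)-f^*)$.

Level-set methods [1, 12] locate $f^*$ as a root of

$$
L^*(t):=\min_{x\in\mathcal X}L(t,x),\qquad L(t,x):=\max\{f(x)-t,\ g_1(x),\dots,g_m(x)\}.
$$

Lin, Nadarajah and Soheili [14] approach the root from above, which keeps their outer iterates feasible. For smooth data they apply an accelerated gradient method to the exponential smoothing [15]

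$$
L_\sigma(t,x):=\frac1\sigma\log\Big(\exp(\sigma(f(x)-t))+\sum_{i=1}^m\exp(\sigma g_i(x))\Big),\tag{2}
$$

plus a known quadratic. By an *evaluation* we mean the computation of $L_\sigma(t,x)$ and $\nabla_xL_\sigma(t,x)$ for one triple $(\sigma,t,x)$. Put

$$
t_0:=f(e),\qquad G:=t_0-f^*,\qquad \gamma:=-L^*(t_0),\qquad \beta:=\gamma/G,\qquad \delta:=\epsilon\gamma .
$$

The leading terms in [14, Theorem 4] are $O(\beta^{-2}\delta^{-1})$ evaluations for smooth convex data and $O(\beta^{-3/2}\delta^{-1/2})$ for smooth strongly convex data.

Later improvements use more information about the constraints. Zhang and Lan [22] and Deng, Lan and Lin [5] need $O(\epsilon^{-1/2})$ calls to an oracle that returns all $m+1$ gradients. Counted in products with the Jacobian, the bounds of [22] remain $O(\epsilon^{-1})$ and, under strong convexity, $O(\epsilon^{-1/2})$. They match the lower bounds of Ouyang and Xu [16], which use a Euclidean normalization of the constraints and multipliers. Xu [21] obtains faster rates when $m$ is small.

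The closest work is that of Karmarkar, O'Carroll and Sidford [8]; see also [9]. They solve bilinear games between a ball and a simplex with $\tilde O(\epsilon^{-2/3})$ matrix–vector products, matching a lower bound of Kornowski and Shamir [10]. In the language of (1), their functions are linear, the algorithm sees the value of each one, and it chooses the weights with which the gradients are combined. An evaluation of (2) offers neither of these abilities. It returns $n+1$ numbers, however large $m$ is.

We show that evaluations of (2) suffice for the faster rate, also for nonlinear functions. The table shows the dependence on $\beta$ and $\delta$ under Assumptions 1 and 2 below. The notation $\tilde O$, $\tilde\Omega$ hides logarithmic factors.

| Data | [14, Theorem 4] | Theorem 8 | Deterministic lower bound (Proposition 10) |
|---|---|---|---|
| smooth, convex | $O(\beta^{-2}\delta^{-1})$ | $\tilde O(\delta^{-2/3})$ | $\tilde\Omega(\delta^{-2/3})$ |
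| smooth, strongly convex | $O(\beta^{-3/2}\delta^{-1/2})$ | $\tilde O(\delta^{-1/3})$ | $\tilde\Omega(\delta^{-1/3})$ |

As in [14], the method always holds a feasible solution. Theorem 9 gives a stronger guarantee, of the kind sought in safe optimization [19]: if a lower bound on the slack at $e$ is known, every evaluated point can be kept feasible without changing the exponents of $\epsilon$.

The main difficulty is to learn the curvature of (2) while the hidden weights of the constraints change. We make the iterates pass midpoint tests against a few of their predecessors. These tests force the curvature to stay within a constant factor of a regularized matrix sequence with small total variation in the nuclear norm. That sequence depends on the individual constraints, but it appears only in the analysis. The algorithm tracks it from gradient differences.

Several ingredients come from earlier work.

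- Charging unsuccessful steps to the improvement of a model, and using several earlier iterates to limit the drift of the modelled matrix, are ideas of [8].
- The stability of log-sum-exp on small balls is used in [2, 3], and projection onto level cuts in [11, 12].
- Online learning of a quasi-Newton matrix appears in [7]. Our update is the matrix Winnow rule [18, 20], with projections for tracking as in [6].
- The analysis uses lazy weights, familiar from interior-point methods [4], and the Rademacher–Menshov argument for square variation [13].

The bounds concern evaluations in exact arithmetic. Between evaluations the method diagonalizes an $n\times n$ matrix and minimizes linear or convex quadratic functions over the intersection of $\mathcal X$ with a ball or a halfspace. These operations do not involve the $g_i$, but they cost more than the projections in [14]. The absolute constants are large. We do not treat the nonsmooth cases of [14].

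Section 2 presents the outer method and specifies the oracle it needs. Section 3 constructs that oracle. Section 4 derives the overall complexity, the variant with feasible evaluations and the lower bound.

## 2. Feasible level-set method

Vector norms are Euclidean, $\|d\|_P^2:=d^\top Pd$, and $\|\cdot\|_*$ is the nuclear norm. Constants in $O(\cdot)$ are absolute from now on. We take $m\ge1$, set $\ell:=\log(m+2)\ge1$, and note that

$$
L(t,x)\le L_\sigma(t,x)\le L(t,x)+\ell/\sigma.\tag{3}
$$

**Assumption 1.** We are given $e\in\mathcal X$ and $t_0=f(e)$, with $\max_i g_i(e)<0$ and $f(e)>f^*$.

**Assumption 2.** The set $\mathcal X$ is closed and convex, with diameter at most $D$. On $\mathcal X$, each of $f,g_1,\dots,g_m$ is $\mu$-strongly convex and has an $S$-Lipschitz gradient of norm at most $M$. The constants $D,M,S>0$ and $\mu\ge0$ are known.

Passing to the affine hull, we assume that $\mathcal X$ has nonempty interior. These are then the hypotheses of the smooth cases in [14]. For convex functions, the quadratic upper bound used there is equivalent to Lipschitz continuity of the gradient. When $\mu>0$, the gradient bound already allows $D=2M/\mu$.

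**Lemma 1.** *We have $0<\gamma\le G\le MD$. If $\bar t>f^*$ and $L^*(\bar t)\le-c<0$, then*

$$
L^*(t)\le-c\,\frac{t-f^*}{\bar t-f^*}\qquad\text{for all }t\in[f^*,\bar t].
$$

*Proof.* Let $x^*$ solve (1). Then $L(t_0,(e+x^*)/2)<0$, so $\gamma>0$. A minimizer of $L(t_0,\cdot)$ is therefore feasible, which gives $\gamma\le G$. The bound $G\le MD$ follows from Lipschitz continuity. The last claim holds because $L^*$ is convex and $L^*(f^*)\le0$. ∎

**Definition 1.** An *oracle* $\mathcal A(t,x,\lambda,\Delta)$ takes $\Delta>0$ and $x\in\mathcal X$ with $L(t,x)\le\lambda+\Delta$. It either returns $x^+\in\mathcal X$ with $L(t,x^+)\le\lambda+3\Delta/4$ or reports failure. It may report failure only if $L^*(t)>\lambda$.

Algorithm 1 first estimates $\gamma$ and then bisects over levels.

**Algorithm 1** (input $0<\epsilon\le1$; initially $\hat x=e$).

1. Call $\mathcal A(t_0,e,-\Delta,\Delta)$ for $\Delta=MD,\ MD/2,\ MD/4,\dots$ until it returns a point. Let $\hat x$ be this point and set $\hat\gamma=\Delta/4$.
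2. Define $b_j=\hat\gamma(1-\epsilon/2)^{-j}$ and $\lambda=-\epsilon\hat\gamma/2$. Set $j_-=0$, and let $j_+$ be the least $j$ with $b_j>MD$.
3. While $j_+>j_-+1$:
   - Set $j=\lfloor(j_-+j_+)/2\rfloor$, $t=t_0-b_j$, $x=e$ and $\Delta=b_j-\lambda$.
   - Repeat $x\leftarrow\mathcal A(t,x,\lambda,\Delta)$, $\Delta\leftarrow3\Delta/4$ until a call fails or $\Delta\le-\lambda$.
   - After a failure set $j_+=j$. Otherwise set $j_-=j$ and $\hat x=x$.
4. Return $\hat x$.

**Theorem 2.** *Under Assumptions 1 and 2, the point $\hat x$ is always feasible and the output is $\epsilon$-relative optimal. The oracle calls form $O(\log(2MD/\delta))$ runs. Within each run, $\Delta$ lies in $[\delta/16,\,2MD]$ and is multiplied by at most $3/4$ from one call to the next.*

*Proof.* A failure in Step 1 implies $\gamma<\Delta$, and a success gives $L(t_0,\hat x)\le-\Delta/4$. Since $\gamma\le MD$, Step 1 ends with $\Delta/4\le\gamma\le2\Delta$. Thus $\gamma/8\le\hat\gamma\le\gamma$.

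We claim that throughout Step 3 the point $\hat x$ is feasible and

$$
f(\hat x)\le t_0-b_{j_-},\qquad b_{j_+}>(1-\epsilon/2)G .
$$

This holds initially. A run without failure ends with $L(t,x)\le\lambda+\Delta\le0$, which preserves feasibility and the first inequality. If $b_j\le(1-\epsilon/2)G$, Lemma 1 gives $L^*(t_0-b_j)\le-\epsilon\gamma/2\le\lambda$, so no call can fail. This preserves the second inequality.

At termination $b_{j_-}>(1-\epsilon/2)^2G\ge(1-\epsilon)G$, and hence $f(\hat x)-f^*\le\epsilon G$. Initially $j_+=O(\epsilon^{-1}\log(8MD/\gamma))$, which bounds the number of bisection steps as stated. Finally, $\gamma/2\le\Delta\le MD$ in Step 1, and $\epsilon\hat\gamma/2<\Delta\le2MD$ at each call in Step 3. ∎

## 3. A first-order oracle

Fix an input $(t,x,\lambda,\Delta)$. Write $h_0=f-t$ and $h_i=g_i$ for $i\ge1$, and define

$$
\sigma:=\frac{4\ell}{\Delta},\qquad F:=L_\sigma(t,\cdot)-\lambda-\frac\Delta4,\qquad R:=\min\{D,\sqrt{2\Delta/\mu}\},
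$$

with $R=D$ if $\mu=0$. By (3), $F(x)\le\Delta$, and it suffices either to find a point with $F\le\Delta/2$ or to show that $\min_{\mathcal X}F>0$.

For an integer $N\ge2$ put

$$
\nu:=1+\lfloor\log_2N\rfloor,\quad \eta:=\frac{\Delta}{2N},\quad \theta:=\frac2N,\quad s:=\frac{2R}{N^{3/2}},\quad \tau_0:=\frac{\eta}{8s^2},\quad S':=2S\log\Big(2+\frac{SD^2}{\eta}\Big).
$$

Note that $S'\ge S$. We choose the least $N\ge2$ for which

$$
6\sigma Ms\nu\le1\qquad\text{and}\qquad S'\le\tau_0.\tag{4}
$$

Let $\Lambda_\Delta:=\log(3+MD\ell/\Delta+SD^2/\Delta)$. Since $\tau_0=\Delta N^2/(64R^2)$ and $R\le D$,

$$
N=O\Big(1+(\Lambda_\Delta MR\ell/\Delta)^{2/3}+R\sqrt{\Lambda_\Delta S/\Delta}\Big),\qquad \log N=O(\Lambda_\Delta).\tag{5}
$$

### 3.1. Description

The oracle keeps *base points* $x_0,x_1,\dots$, an auxiliary point $z$ and a matrix $C$. Each round either lowers $F$ by at least $\eta$ or moves $z$ closer to the set $\{F\le0\}$. A *dyadic interval* is an interval $[j2^r,(j+1)2^r]$ with integers $j,r\ge0$.

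**Oracle 1.**

1. Set $x_0=z=x$, $k=0$ and $C=\tau_0I$. If $F(x_0)\le\Delta/2$, return $x_0$.
2. (*New round.*) Set $y=(1-\theta)x_k+\theta z$, $W=\{v\in\mathcal X:\|v-y\|\le s\}$ and $u=y$.
3. If $F$ is at most $F(x_k)-\eta$ at $u$ or at $(x_k+u)/2$, call that point $x'$ and go to Step 6.
4. Set $E=F(u)-F(x_k)+2\eta$, and then $u\leftarrow\mathrm{Solve}(u,E)$. If now $F(u)-F(x_k)+2\eta<E/2$, go to Step 3. Otherwise set $\phi(\cdot)=F(u)+\langle\nabla F(u),\cdot-u\rangle$.
5. (*Cut.*) If $\{v\in\mathcal X:\phi(v)\le0\}$ is empty, or if this is the $N$th cut, report failure. Otherwise replace $z$ by its projection onto this set and go to Step 2.
6. (*Descent.*) While $F(x')>\Delta/2$ and some dyadic interval $[j,k+1]$ satisfies $F((x_j+x')/2)\le F(x')-\eta$, replace $x'$ by that midpoint. Then, if $F(x')\le\Delta/2$, return $x'$. Otherwise set $x_{k+1}=x'$, increase $k$ by one and go to Step 2.

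The subroutine uses the constants $K=110$ and $\alpha=1/(4K^3)$. Its changes to $C$ persist from one call to the next. For $w\ne0$, the operation $\mathrm{Update}_\pm(w)$ replaces $C$ by

$$
\exp\big(\log C\pm ww^\top/\|w\|^2\big)
$$

and then clips the eigenvalues to the interval $[\tau_0,(N+1)\tau_0]$.

**Solve$(u,E)$.** Set $\tau=E/(8s^2)$, $F_\tau=F+\frac\tau2\|\cdot-y\|^2$ and $v=u$. Repeat:

- (a) If $\max_{v'\in W}\langle\nabla F(v),v-v'\rangle\le E/2$, return $v$.
- (b) With $P=C+\tau I$, compute
$$
v^+=\arg\min_{v'\in W}\Big\{\alpha\langle\nabla F_\tau(v),v'\rangle+\tfrac12\|v'-v\|_P^2\Big\}.
$$
Set $d=v^+-v$, $r=\nabla F_\tau(v^+)-\nabla F_\tau(v)$ and $w=P^{-1}r$.
- (c) If $\langle r,d\rangle<\|d\|_P^2/(4K)$, apply $\mathrm{Update}_-(d)$. Otherwise, if $\|w\|_P^2>4K^3\langle r,d\rangle$, apply $\mathrm{Update}_+(w)$.
- (d) Set $v=v^+$.

For a convex function $h$, let

$$
J_h(x,x'):=h(x)+h(x')-2h\big((x+x')/2\big).
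$$

The midpoint tests control $J_F$. Whenever $\mathrm{Solve}(u,E)$ is called, Step 3 has found no descent, so

$$
E>\eta,\qquad \tau>\tau_0,\qquad J_F(x_k,u)\le E.\tag{6}
$$

The values of $F$ at the base points lie in $(\Delta/2,\Delta]$ and drop by at least $\eta$ from each to the next. Hence $k<N$. By Step 6, every dyadic interval $[j,j']\subseteq[0,k]$ satisfies

$$
J_F(x_j,x_{j'})+\eta\le F(x_j)-F(x_{j'})+3\eta\le4\big(F(x_j)-F(x_{j'})\big).
$$

These intervals have at most $\nu$ different lengths, and the right-hand sides telescope for each length. Therefore

$$
\sum_{[j,j']\subseteq[0,k]\ \text{dyadic}}\big(J_F(x_j,x_{j'})+\eta\big)\le2\nu\Delta.\tag{7}
$$

### 3.2. A slowly varying model of the curvature

Nothing in this subsection is computed by the algorithm. Let

$$
p_i(x):=\frac{\exp(\sigma h_i(x))}{\sum_{j=0}^m\exp(\sigma h_j(x))},\qquad\text{so that}\qquad \nabla F=\sum_{i=0}^m p_i\nabla h_i .
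$$

The Gaussian kernel is positive definite. Hence there are unit vectors $\psi(a)$, $a\in\mathbb R^n$, in a Hilbert space such that

$$
\langle\psi(a),\psi(a')\rangle=\exp\big(-\sigma\|a-a'\|^2/(2S')\big).
$$

We encode the weight and the gradient of $h_i$ in the single vector

$$
\xi_i(x):=\sqrt{p_i(x)}\;\psi(\nabla h_i(x)).
$$

Call $x$ and $x'$ *$i$-close* if $\|\xi_i(x)-\xi_i(x')\|^2\le(p_i(x)+p_i(x'))/5$.

**Lemma 3.** *For all $x,x'\in\mathcal X$,*

$$
\sum_{i=0}^m\|\xi_i(x)-\xi_i(x')\|^2\le\sigma\big(J_F(x,x')+\eta\big).\tag{8}
$$

*If $x$ and $x'$ are $i$-close, then $p_i(x)/p_i(x')\in[1/4,4]$ and $\|\nabla h_i(x)-\nabla h_i(x')\|^2\le S'/\sigma$.*

*Proof.* We first show that each $h=h_i$ satisfies

$$
\|\nabla h(x)-\nabla h(x')\|^2\le S'\big(J_h(x,x')+\eta\big).\tag{9}
$$

By continuity we may take $x,x'$ in the interior of $\mathcal X$. By mollification we may then assume that $h$ is $C^2$ near the segment, with $0\preceq\nabla^2h\preceq SI$. Put $d=x'-x$ and $q(a)=d^\top\nabla^2h(x+ad)\,d$. Then

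$$
0\le q\le SD^2,\qquad \|\nabla^2h(x+ad)\,d\|^2\le Sq(a),\qquad J_h(x,x')=\int_0^1\min\{a,1-a\}\,q(a)\,da .
$$

Apply the Cauchy–Schwarz inequality with the weight $\min\{a,1-a\}+\zeta$, where $\zeta=\eta/(SD^2)$. This gives

$$
\|\nabla h(x)-\nabla h(x')\|^2\le S\Big(\int_0^1\sqrt q\,\Big)^2\le S\big(J_h(x,x')+\eta\big)\cdot2\log\Big(1+\frac1{2\zeta}\Big),
$$

which implies (9).

The definition of $F$ yields the identity

$$
\exp\big(-\sigma J_F(x,x')/2\big)=\sum_i\sqrt{p_i(x)p_i(x')}\,\exp\big(-\sigma J_{h_i}(x,x')/2\big).
$$

With (9), it follows that $\sum_i\langle\xi_i(x),\xi_i(x')\rangle\ge\exp(-\sigma(J_F(x,x')+\eta)/2)$. Since $\sum_i\|\xi_i\|^2=1$ at every point and $1-\exp(-a)\le a$, we obtain (8).

Finally, $i$-closeness says that

$$
\frac{2\sqrt{p_i(x)p_i(x')}}{p_i(x)+p_i(x')}\cdot\big\langle\psi(\nabla h_i(x)),\psi(\nabla h_i(x'))\big\rangle\ge\frac45 .
$$

Both factors lie in $(0,1]$, so both are at least $4/5$. The first bound gives the ratio of the weights. The second gives the distance of the gradients, because $2\log(5/4)<1$. ∎

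Consider a finite family of weights $q_i>0$ and vectors $a_i$ with $\|a_i\|\le M$. Let $\bar a$ be the weighted mean, and define the *scatter matrix*

$$
V:=\sum_iq_i(a_i-\bar a)(a_i-\bar a)^\top .
$$

For the empty family set $V=0$ and $\bar a=0$. For every $c\in\mathbb R^n$,

$$
V\preceq\sum_iq_i(a_i-c)(a_i-c)^\top.\tag{10}
$$

Let $\Gamma(v)$ be $\sigma$ times the scatter matrix of the family $(p_i(v),\nabla h_i(v))_{i=0}^m$.

We define a lazy version of $\Gamma(x_k)$. Each index $i$ has its own reference point, initially $x_0$. When a base point $x_k$ is created, we *reset* the reference point of $i$ to $x_k$ unless the two points are $i$-close. Thus $x_k$ is always $i$-close to the reference point of $i$. Let $\tilde p_i$ and $\tilde a_i$ be the values of $p_i$ and $\nabla h_i$ at that reference point. Let $\tilde\Gamma_k$ be $\sigma$ times the scatter matrix of $(\tilde p_i,\tilde a_i)_i$, and put

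$$
H_k:=\tilde\Gamma_k+\tau_0I .
$$

**Lemma 4.** *For every base point $x_k$ we have $\tau_0I\preceq H_k\preceq(N+1)\tau_0I$ and*

$$
\|H_0-\tau_0I\|_*+\sum_{j=1}^k\|H_j-H_{j-1}\|_*\le36N\tau_0 .
$$

*Proof.* Lemma 3 gives $\sum_i\tilde p_i\le4$, so $\operatorname{tr}\tilde\Gamma_k\le4\sigma M^2$ by (10) with $c=0$. Since $\tau_0=\Delta/(16Ns^2)$ and $\sigma\Delta\ge4$, condition (4) gives

$$
\frac{4\sigma M^2}{\tau_0}=\frac{64N(\sigma Ms)^2}{\sigma\Delta}\le N .
$$

This proves the first claim.

By (10), deleting members of a family decreases its scatter matrix in the semidefinite order. Taking $c$ in (10) to be the mean of the remaining members shows that the trace drops by at most $4M^2$ times the deleted weight. We pass from $\tilde\Gamma_{j-1}$ to $\tilde\Gamma_j$ by deleting the reset members and inserting their new versions. So $\|H_j-H_{j-1}\|_*$ is at most $4\sigma M^2$ times the sum of their old and new weights. If $i$ is reset from $x_{j'}$ to $x_j$, then

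$$
p_i(x_{j'})+p_i(x_j)<5\|\xi_i(x_{j'})-\xi_i(x_j)\|^2 .
$$

Fix $i$. The intervals $[j',j]$ between its successive resets have disjoint interiors. Each splits into at most $2\nu$ dyadic intervals, and no dyadic interval is used twice. The triangle and Cauchy–Schwarz inequalities, followed by (8) and (7), give

$$
\sum_{j=1}^k\|H_j-H_{j-1}\|_*\le20\sigma M^2\cdot2\nu\sum_{[j,j']\subseteq[0,k]\ \text{dyadic}}\ \sum_i\|\xi_i(x_j)-\xi_i(x_{j'})\|^2\le80\sigma^2M^2\nu^2\Delta .
$$

Also $\|H_0-\tau_0I\|_*\le\sigma M^2\le\sigma^2M^2\nu^2\Delta$. The total is at most $81\cdot16N(\sigma Ms\nu)^2\tau_0\le36N\tau_0$. ∎

The set $W$ may be far from $x_k$ compared with its radius, so the weights on $W$ need not be comparable with those at $x_k$. The next lemma shows that the regularization $\tau$ absorbs the discrepancy.

**Lemma 5.** *Consider a call $\mathrm{Solve}(u,E)$ with base point $x_k$, and let $A=H_k+\tau I$. For $v,v^+\in W$ put $d=v^+-v$ and $r=\nabla F_\tau(v^+)-\nabla F_\tau(v)$. Then*

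$$
\langle r,d\rangle\ge\|d\|_A^2/K,\qquad \langle r,w\rangle\le K\|d\|_A\|w\|_A\quad\text{for all }w\in\mathbb R^n.\tag{11}
$$

*Proof.* Let $v'\in W$. Since $\|v'-u\|\le2s$, condition (4) shows that $p_i(v')$ and $p_i(u)$ are within a factor $\exp(4\sigma Ms)\le2$ of each other. It also gives

$$
\|\nabla h_i(v')-\nabla h_i(u)\|^2\le(2Ss)(2M)\le S'/\sigma .
$$

Call $i$ *good* if $u$ and $x_k$ are $i$-close. For such an index, pass from $v'$ to $u$, then to $x_k$, and then to the reference point of $i$. By Lemma 3, the weights $p_i(v')$ and $\tilde p_i$ are within a factor $32$, and $\|\nabla h_i(v')-\tilde a_i\|^2\le9S'/\sigma$.

For the other indices, (8) and (6) give

$$
\sum_{i\text{ not good}}\big(p_i(u)+p_i(x_k)\big)\le5\sigma(E+\eta)\le10\sigma E .
$$

Their total weight under either $p(v')$ or $\tilde p$ is therefore at most $40\sigma E$.

Let $(q_i,a_i)$ and $(q'_i,a'_i)$ be the families $(p_i(v'),\nabla h_i(v'))$ and $(\tilde p_i,\tilde a_i)$, in either order. Let $V,V'$ be their scatter matrices and $\bar a'$ the mean of the second. Each family has total weight at most $4$. For a unit vector $b$, (10) gives

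$$
\begin{aligned}
\sigma\,b^\top Vb&\le\sigma\sum_{i\text{ good}}q_i\big(2\langle a_i'-\bar a',b\rangle^2+2\|a_i-a_i'\|^2\big)+4\sigma M^2\cdot40\sigma E\\
&\le64\sigma\,b^\top V'b+72S'+160\sigma^2M^2E\\
&\le64\sigma\,b^\top V'b+108\tau .
\end{aligned}
$$

The last step uses $S'\le\tau$ and $\sigma^2M^2E=8\tau(\sigma Ms)^2\le2\tau/9$. Using both orders and $\tau_0\le\tau$, we obtain

$$
A/110\preceq\Gamma(v')+\tau I\preceq109A\qquad\text{for all }v'\in W.\tag{12}
$$

The gradients are Lipschitz along the segment $v_a=v+ad$. Differentiating $\sum_ip_i\nabla h_i$ almost everywhere gives

$$
r=\int_0^1\big(\Gamma(v_a)+\tau I\big)d\,da+r_0,\qquad r_0:=\int_0^1\sum_ip_i(v_a)\,\frac{d}{da}\nabla h_i(v_a)\,da .
$$

Convexity gives $\langle r_0,d\rangle\ge0$, and smoothness gives $\|r_0\|\le S\|d\|$. Since $A\succeq SI$, both inequalities in (11) follow from (12). ∎

### 3.3. Complexity of the oracle

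**Lemma 6.** *Oracle 1 updates $C$ at most $36N\log(N+1)$ times. A call of Solve that makes $j$ updates uses $O((j+1)\log N)$ evaluations.*

*Proof.* Let $H=H_k$ for the current base point. We first show that each update corrects an error of $C$ relative to $H$.

If $\mathrm{Update}_-(d)$ is applied, (11) gives $\|d\|_A^2\le K\langle r,d\rangle<\|d\|_P^2/4$. Hence $d^\top Cd>4d^\top Hd$. If $\mathrm{Update}_+(w)$ is applied, then

$$
\|w\|_P^4=\langle r,w\rangle^2\le K^3\langle r,d\rangle\|w\|_A^2<\|w\|_P^2\|w\|_A^2/4 .
$$

Hence $w^\top Hw>4w^\top Cw$.

We measure the error by the von Neumann divergence

$$
\mathcal D(H,C):=\operatorname{tr}(H\log H-H\log C-H+C)\ge0 .
$$

Let $b$ be the unit direction of an update and $C'=\exp(\log C\pm bb^\top)$. The Golden–Thompson inequality states that $\operatorname{tr}\exp(Y+Z)\le\operatorname{tr}(\exp Y\exp Z)$ for symmetric $Y,Z$. It gives

$$
\mathcal D(H,C')-\mathcal D(H,C)\le\mp\,b^\top Hb+(\exp(\pm1)-1)\,b^\top Cb\le-\tau_0 .
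$$

For the last inequality, the middle expression is at most $-2b^\top Cb$ with the upper signs and at most $-b^\top Hb$ with the lower signs.

Clipping does not increase $\mathcal D$. Indeed, in an eigenbasis of $C'$ with eigenvalues $c_j$, the part of $\mathcal D$ that depends on the $c_j$ is $\sum_j(c_j-H_{jj}\log c_j)$. Each term is convex with minimizer $H_{jj}\in[\tau_0,(N+1)\tau_0]$.

The gradient of $\mathcal D$ in its first argument is $\log H-\log C$. Its spectral norm is at most $\log(N+1)$ when both spectra lie in $[\tau_0,(N+1)\tau_0]$. Replacing $H_{j-1}$ by $H_j$ therefore raises $\mathcal D$ by at most $\log(N+1)\|H_j-H_{j-1}\|_*$. For the same reason, the initial divergence is at most $\log(N+1)\|H_0-\tau_0I\|_*$. By Lemma 4, every finite part of the execution contains at most $36N\log(N+1)$ updates.

Now consider an iteration of Solve without an update, and let $d^+$ be the next step. Projection onto $W$ in the norm $\|\cdot\|_P$ is nonexpansive, and both tests in (c) are negative. Thus

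$$
\|d^+\|_P^2\le\|d-\alpha w\|_P^2\le\|d\|_P^2-\alpha\langle r,d\rangle\le\Big(1-\frac{\alpha}{4K}\Big)\|d\|_P^2 .
$$

Both $P$ and $A$ lie between $\tau I$ and $(N+2)\tau I$. After $j'$ consecutive iterations without an update, the step therefore satisfies

$$
\|d\|^2\le4s^2(N+2)\big(1-\alpha/(4K)\big)^{j'} .
$$

By (11), $\|r\|\le K(N+2)\tau\|d\|$. The optimality condition in (b) is

$$
\langle\nabla F_\tau(v),v^+-v'\rangle\le\alpha^{-1}\langle Pd,v'-v^+\rangle\qquad\text{for all }v'\in W .
$$

Since $\nabla F(v^+)=\nabla F_\tau(v)+r-\tau(v^+-y)$ and $2\tau s^2=E/4$, we obtain

$$
\max_{v'\in W}\langle\nabla F(v^+),v^+-v'\rangle\le\frac E4\Big(1+(\alpha^{-1}+K)(N+2)\frac{\|d\|}{s}\Big).
$$

So test (a) succeeds after $O(\log N)$ consecutive iterations without an update. Each iteration uses one new evaluation. ∎

**Theorem 7.** *Under Assumption 2, Oracle 1 satisfies Definition 1. It performs at most $2N$ rounds, and its number of evaluations is*

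$$
O(N\log^2N)=O\Big(\Lambda_\Delta^3\Big[1+\Big(\frac{MR\ell}{\Delta}\Big)^{2/3}+R\sqrt{\frac S\Delta}\,\Big]\Big).\tag{13}
$$

*Proof.* A returned point has $F\le\Delta/2$, and hence $L(t,\cdot)\le\lambda+3\Delta/4$.

Suppose that $L^*(t)\le\lambda$ and $F(x_0)>\Delta/2$. We show that failure is impossible. By (3), $\min_{\mathcal X}F\le0$. Choose $\bar x$ with $F(\bar x)=0$ on the segment from $x_0$ to a minimizer of $F$. The derivative of $F$ at $\bar x$ toward $x_0$ is nonnegative. Moreover $F$ is $\mu$-strongly convex, because $F-\frac\mu2\|\cdot\|^2$ is a log-sum-exp of convex functions. Thus $\frac\mu2\|x_0-\bar x\|^2\le\Delta$, and $\|x_0-\bar x\|\le R$.

By test (a) and the test in Step 4, every cut satisfies

$$
\phi\le F\ \text{ on }\mathcal X,\qquad \phi\ge F(x_k)-2\eta\ \text{ on }W.\tag{14}
$$

If $z'\in\mathcal X$ and $\|z'-z\|\le R/\sqrt N$, then $(1-\theta)x_k+\theta z'\in W$. Since $\phi$ is affine,

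$$
\theta\phi(z')\ge F(x_k)-2\eta-(1-\theta)F(x_k)>\theta\Delta/2-2\eta=0 .
$$

The set in Step 5 thus contains $\bar x$ and lies at distance more than $R/\sqrt N$ from $z$. Projecting onto it lowers $\|z-\bar x\|^2$ by more than $R^2/N$. An $N$th cut would make this squared distance negative, so failure is not reported.

It remains to count evaluations. There are at most $N$ cuts. There are at most $N$ descents, including the replacements in Step 6, since each lowers $F$ by at least $\eta$. So there are at most $2N$ rounds, and Step 6 uses $O(N\nu)$ evaluations in total.

Let $E_1,E_2,\dots$ be the arguments of Solve within one round. They satisfy $\eta<E_{j+1}<E_j/2$. Since $F$ varies by at most $2Ms$ on $W$, we have $E_1\le E_2+2Ms$, and hence $E_2<2Ms\le N\eta$. Each round therefore calls Solve $O(\log N)$ times. Lemma 6 gives $O(N\log^2N)$ evaluations in total, and (5) gives (13). ∎

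## 4. Overall iteration complexity

We now combine Sections 2 and 3. For $\delta>0$, with $\Lambda_\delta=\log(3+MD\ell/\delta+SD^2/\delta)$, define

$$
\mathcal T(\delta):=
\begin{cases}
\Lambda_\delta^4\Big[\big(MD\ell/\delta\big)^{2/3}+D\sqrt{S/\delta}\Big]&\text{if }\mu=0,\\[2mm]
\Lambda_\delta^4\big(M^2\ell^2/(\mu\delta)\big)^{1/3}+\Lambda_\delta^5\sqrt{S/\mu}&\text{if }\mu>0.
\end{cases}
$$

**Theorem 8.** *Let Assumptions 1 and 2 hold and let $0<\epsilon\le1$. Algorithm 1 with Oracle 1 always holds a feasible point, and it returns a feasible and $\epsilon$-relative optimal solution of (1). It accesses $f,g_1,\dots,g_m$ only through evaluations of (2), and it makes $O(\mathcal T(\epsilon\gamma))$ of them. It needs no knowledge of $f^*$, $\gamma$ or $\beta$.*

*Proof.* Correctness follows from Theorems 2 and 7. Let $\delta=\epsilon\gamma$. There are $O(\Lambda_\delta)$ runs, each with $O(\Lambda_\delta)$ oracle calls, and $\Lambda_\Delta=O(\Lambda_\delta)$ in every call.

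[Convex case] Here $R=D$. The constant term in (13) is absorbed because $\Delta\le2MD$. Within a run, the other two terms grow geometrically. Their sums are therefore of the order of their values at $\Delta=\delta/16$.

[Strongly convex case] Here $R\le\sqrt{2\Delta/\mu}$ and $S\ge\mu$. The bracket in (13) is $O\big((M^2\ell^2/(\mu\Delta))^{1/3}+\sqrt{S/\mu}\big)$. Within a run, the first term sums geometrically and the second occurs $O(\Lambda_\delta)$ times. ∎

### 4.1. Feasibility of every evaluation

Theorem 8 allows evaluations at infeasible points, as does [14]. In Oracle 1 the step from $x_k$ to $y$ may cross a constraint that has negligible weight at $x_k$. We avoid this by approaching $y$ along the segment from $e$, in the spirit of radial methods [17]. We also lower the level in short steps, as in [14].

**Theorem 9.** *Let Assumptions 1 and 2 hold and let $0<\epsilon\le1$. Suppose that a number $\gamma_0\in(0,MD]$ with $\max_ig_i(e)\le-\gamma_0$ is known, and put $\kappa=MD/\gamma_0$. Then a feasible and $\epsilon$-relative optimal solution can be found with $O(\kappa^2\,\mathcal T(\epsilon G/\kappa))$ evaluations of (2), all at feasible points of (1).*

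*Proof.* [Outer loop] Put $\bar t=t_0+\gamma_0$, so that $\bar t-f^*\le2MD$. Start with $(t,x,\Delta)=(\bar t,e,\gamma_0)$ and repeatedly call $\mathcal A(t,x,-2\Delta,\Delta)$.

- After a success, set $x\leftarrow x^+$ and $t\leftarrow t-\Delta/4$.
- After a failure, return $x$ if $4\kappa\Delta\le\epsilon(t_0-t)$. Otherwise halve $\Delta$.

These steps preserve $L(t,x)\le-\Delta$. Hence $x$ is feasible and $f^*\le f(x)\le t$. Lemma 1 gives $L^*(t)\le-(t-f^*)/(2\kappa)$, so a failure implies

$$
t-f^*<4\kappa\Delta.\tag{15}
$$

The returned point thus satisfies $f(x)-f^*<\epsilon(t_0-t)\le\epsilon G$.

By (15), the stopping test holds at any failure with $4\kappa\Delta\le\epsilon G/2$. Since $\gamma_0\ge\epsilon G/\kappa$, every value of $\Delta$ used is at least $\epsilon G/(16\kappa)$. When a value of $\Delta$ is first used, we have $t-f^*\le8\kappa\Delta$. It is therefore used in at most $32\kappa+1$ calls.

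[Approach to $y$] In each call, the base points satisfy $L_\sigma(t,x_k)\le-3\Delta/4$, and (4) gives $Ms\le\Delta/24$. We insert the following procedure after Step 2 of Oracle 1. Put $b=L_\sigma(t,x_k)+Ms\le-\Delta/2$, and for $a\in[0,1]$ define

$$
\chi(a):=L_\sigma\big(a\bar t+(1-a)t,\ ae+(1-a)y\big),\qquad \bar\chi(a):=-a\gamma_0/2+(1-a)b<0 .
$$

The function $\chi$ is $3MD$-Lipschitz, and $\chi(1)\le-\gamma_0+\Delta/4\le\bar\chi(1)$. Start at $a=1$. While $a>0$ and $\chi(a)\le\bar\chi(a)$, set

$$
a\leftarrow\max\big\{0,\ a-|\bar\chi(a)|/(3MD)\big\}
$$

and evaluate $\chi$ at the new $a$. The Lipschitz bound guarantees $\chi(a)\le0$ before the evaluation is made, so the point is feasible by (3). Each step that does not reach $0$ has length at least $\max\{a,\Delta/\gamma_0\}/(6\kappa)$. The procedure thus uses $O(\kappa\log(2\gamma_0/\Delta))$ evaluations. It ends in one of two ways.

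Suppose first that $\chi(a)>\bar\chi(a)$. Then $a<1$. Let $T$ be the tangent affine function of the jointly convex function $L_\sigma$ at the last evaluated pair, and let $g$ be its gradient in $x$. We have

$$
\chi(a)=aT(\bar t,e)+(1-a)T(t,y),\qquad T(\bar t,e)\le\chi(1)\le-\gamma_0/2 .
$$

It follows that $T(t,y)>b$, so $b+\langle g,\cdot-y\rangle$ is a minorant of $L_\sigma(t,\cdot)$ on $\mathcal X$. On $W$ this minorant is at least $b-Ms=L_\sigma(t,x_k)$. Hence

$$
\phi:=b+\langle g,\cdot-y\rangle-\lambda-\Delta/4
$$

satisfies (14), and we go directly to Step 5 with this cut.

Otherwise $a=0$ and $L_\sigma(t,y)\le b$. Then $L_\sigma(t,\cdot)\le b+Ms<0$ on $W$, and we continue with Step 3. Every further point evaluated in this round lies in the convex hull of $W$ and the base points. It is therefore feasible.

[Count] The proof of Theorem 7 uses only property (14) of the affine cuts, so it applies to the modified oracle. The inserted procedure runs at most $2N$ times per call, which multiplies the right-hand side of (13) by $O(\kappa)$. There are $O(\kappa)$ calls for each value of $\Delta$. Summing over these values as in Theorem 8 completes the proof. ∎

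### 4.2. Optimality of the exponents

The lower bound follows from the case $p=2$ of [10, Theorem 5.1], which reads as follows. There is an absolute constant $C_0$ with this property. Let $T>C_0$, $n'>C_0T$ and $m>C_0T^2\log T$. For every deterministic algorithm that makes $T$ queries $(q,w)\mapsto(B^\top q,Bw)$, there is a matrix $B\in\mathbb R^{m\times n'}$ with rows of norm at most $1$ such that

$$
\max_{\|w\|\le1}\min_i(Bw)_i\ge\frac{1}{C_0T\big(\sqrt{T\log(mn')}+\log(mn')\big)},\tag{16}
$$

while the output $w$ of the algorithm satisfies $\min_i(Bw)_i\le0$.

**Proposition 10.** *Let $0<\omega\le MD/64$, $0\le\mu\le M^2/(256\omega)$, $S\ge\mu$, $S>0$ and $0<\epsilon\le1/2$. Put*

$$
\rho=\min\{D/4,\sqrt{\epsilon\omega/\mu}\},\qquad a=M\rho/(\epsilon\omega),
$$

*with $\rho=D/4$ if $\mu=0$, and suppose that $a$ exceeds an absolute constant. There are $m$ and $n$, polynomial in $a$, with the following property. Any deterministic method that returns a feasible and $\epsilon$-relative optimal point on all instances of this size satisfying Assumptions 1 and 2 with $2\omega\le\gamma\le10\omega$ needs $\Omega(a^{2/3}/\log^{1/3}a)$ evaluations in the worst case.*

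*Proof.* Take $T=\lfloor c\,a^{2/3}/\log^{1/3}a\rfloor$ and the least admissible $m$ and $n'$. For a small absolute constant $c$, the right-hand side of (16) is at least $24/a$. For a matrix $B$ as in (16), define

$$
\mathcal X=\{x=(w,\zeta):\ \|w\|\le\rho,\ 0\le\zeta\le32\omega/M\},\qquad e=(0,32\omega/M),
$$

$$
f(x)=\frac M4\zeta+\frac\mu2\|x\|^2,\qquad g_i(x)=11\epsilon\omega-\frac M2(Bw)_i-\frac M4\zeta+\frac\mu2\|x\|^2 .
$$

On $\mathcal X$ we have $\mu\|w\|\le M/16$, $\mu\zeta\le M/8$ and $\frac\mu2\|w\|^2\le\epsilon\omega/2$. So Assumption 2 holds, $8\omega\le f(e)\le10\omega$, and $g_i(e)\le-\omega/2$.

By (16), some $\bar w$ with $\|\bar w\|\le\rho$ satisfies $\frac M2(B\bar w)_i\ge12\epsilon\omega$ for all $i$. The point $(\bar w,0)$ is feasible, so $0\le f^*\le\epsilon\omega/2$ and Assumption 1 holds. Also $L(t_0,(\bar w,16\omega/M))\le-2\omega$. Hence $2\omega\le\gamma\le G\le10\omega$.

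The data $\mathcal X$, $e$ and $t_0$ do not depend on $B$, and two queries to $B$ simulate one evaluation. For a method making at most $T/2$ evaluations, we can therefore choose $B$ so that the output $(w,\zeta)$ has $(Bw)_i\le0$ for some $i$. If the output is feasible, then $M\zeta/4\ge11\epsilon\omega$. Its objective gap is then at least $10.5\,\epsilon\omega>\epsilon G$. ∎

For $\mu=0$ the lower bound is $\tilde\Omega((MD/\delta)^{2/3})$. For $\mu>0$ and small $\epsilon$ it is $\tilde\Omega((M^2/(\mu\delta))^{1/3})$. Up to logarithmic factors, these are the leading terms of Theorem 8.
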